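# DESIGNS ON WHICH GENERALISED CROSS VALIDATION FAILS IN NONPARAMETRIC BAYESIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

A function $F$ of finite roughness on the unit square is observed at $N$ fixed points with independent Gaussian errors. Barry (1986) estimated $F$ under a Brownian sheet prior with three smoothing parameters, and left open whether generalised cross validation chooses them well. For general designs the answer depends on the bound $T_N$ up to which the ratios of prior variance to error variance are searched. If $T_N/N^2\to\infty$, then $o(N)$ points of any centred Latin hypercube design can be moved so that, for every nonadditive $F$, the estimate which globally minimises the score asymptotically interpolates the data and is inconsistent. If $1\le T_N\le N^2/(\log N)^{13}$, the expected average squared error is $O(N^{-2/3}(\log N)^{2/3})$ on every design. If the three parameters are constrained to be equal and $1\le T_N\le N^\kappa$ for a fixed $\kappa$, the estimate is consistent on every design. A second example, which uses a much wider search, covers additive $F$ as well and extends to tensor product cubic splines.

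*Key words and phrases.* Generalised cross validation, Brownian sheet, multiple smoothing parameters, inconsistency, electrical network.

## 1. Introduction and summary

Suppose that

$$y_i=F(\mathbf x_i)+e_i,\qquad i=1,\dots,N,$$

where the design points $\mathbf x_i\in[0,1]^2$ are fixed and the $e_i$ are independent $N(0,v)$, with $v>0$. Write $F=\mu+\alpha(x_1)+\beta(x_2)+\gamma(x_1,x_2)$, where $\alpha,\beta,\gamma$ integrate to zero in each of their arguments. We call $F$ *additive* if $\gamma=0$. The Bayes estimate $\hat F_\theta$ of Barry (1986) minimises $\sum(y_i-F(\mathbf x_i))^2+P_\theta(F)$, where

$$P_\theta(F)=\frac1{\theta_1}\int\alpha'^2+\frac1{\theta_2}\int\beta'^2+\frac1{\theta_{12}}\iint\Big(\frac{\partial^2\gamma}{\partial x_1\partial x_2}\Big)^2 .$$

The components of $\theta=(\theta_1,\theta_2,\theta_{12})$ are the ratios of the prior variances to $v$, that is, the reciprocals of Barry's $c_1,c_2,c_{12}$. A zero component removes the corresponding term from the fit. Put $P=P_{(1,1,1)}$, and let $H$ be the space of functions with $P(F)<\infty$. The loss is

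$$R(\hat F,F)=\frac1N\sum_{i=1}^N(\hat F(\mathbf x_i)-F(\mathbf x_i))^2 .$$

Barry proved that $ER\to0$ on every design if each component of $\theta$ tends to zero more slowly than $1/N$. His bounds give the rate $N^{-1/2}$ in general and $N^{-2/3}(\log N)^{2/3}$ on grids. In his computations $\theta$ was chosen by generalised cross validation (GCV), which minimises

$$V(\theta)=\frac{N\,\|(I-A_\theta)\mathbf y\|^2}{[\operatorname{tr}(I-A_\theta)]^2},\tag{1.1}$$

where $A_\theta\mathbf y$ is the vector of fitted values. He asked whether the values so chosen are of the size that the theory requires.

We show that, in the generality of his consistency theorem, they are not. The *GCV estimate with search bound $T$* is $\hat F=\hat F_{\hat\theta}$, where $\hat\theta$ is any measurable global minimiser of $V$ on $[0,T]^3$. The failure we exhibit is

$$\frac1N\sum_{i=1}^N(y_i-\hat F(\mathbf x_i))^2\to0\ \text{ in probability},\qquad ER(\hat F,F)\to v .\tag{1.2}$$

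A *Latin design* is a set of $N$ points in which each coordinate takes each of the values $(2i-1)/2N$ once. The main result, proved in Sections 4 and 5, is the following.

**THEOREM.** *If $T_N/N^2\to\infty$, then $o(N)$ points of any sequence of Latin designs can be moved so that the GCV estimate with search bound $T_N$ satisfies (1.2) for every nonadditive $F\in H$ and every $v>0$.*

Section 6 shows that the threshold $N^2$ is correct up to a power of $\log N$.

**THEOREM.** *If $1\le T_N\le N^2/(\log N)^{13}$ and $F\in H$, then the GCV estimate with search bound $T_N$ has $ER=O(N^{-2/3}(\log N)^{2/3})$, uniformly over all designs.*

No estimate improves on this order uniformly over a ball of $H$, even on a regular grid. Thus the worst-case risk passes from the best possible rate to inconsistency within a logarithmic window of search bounds. We do not determine what happens inside the window.

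The inconsistency comes from having more than one parameter. Section 7 shows that if $\theta_1=\theta_2=\theta_{12}$ is imposed, and $T_N$ is above the threshold but polynomial in $N$, then the worst risk over designs is $N^{-1/2}$ up to logarithms. Section 3 contains a simpler example, valid for all $F\in H$, which uses extremely close points and a much wider search. Section 8 extends that example to cubic splines.

GCV is due to Craven and Wahba (1979). For one parameter, Li (1985, 1986) proved consistency and optimality under conditions on the eigenvalues. He also showed by an example in ridge regression that some spread of the eigenvalues is needed. Wahba and Wang (1995) obtained, in the one-parameter problems they studied, an exponentially small bound for the probability that the score has a minimum at interpolation. Misiakiewicz and Saeed (2024) give bounds uniform in one ridge parameter, for random designs satisfying concentration assumptions.

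Minimising $V$ over several parameters is standard practice [Gu and Wahba (1991)], and occasional severe undersmoothing is familiar from simulations [Kim and Gu (2004)]. The supporting theory compares $V$ with the loss at given parameter values [Gu (2013); Gu and Ma (2005), Theorem 4.2], or assumes rate conditions on the selected values [Sun, Zhong and Ma (2020)]. It does not locate the global minimum. The optimal rate for tensor product models is due to Lin (2000). We know of no earlier example of inconsistency for a spline model with a fixed number of smoothing parameters chosen by GCV, nor of a rate for three-parameter GCV free of conditions on the design.

## 2. The estimate and the cross validation score

Let

$$h(x,x')=\min(x,x')-x-x'+\tfrac12(x^2+x'^2)+\tfrac13=\sum_{i\ge1}\frac{2\cos(\pi ix)\cos(\pi ix')}{\pi^2i^2}.\tag{2.1}$$

This is the covariance of Brownian motion minus its integral. The space $H$ has reproducing kernel $(1+h(x_1,x_1'))(1+h(x_2,x_2'))$.

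Let $K_1,K_2$ be the matrices of $h$ at the first and second coordinates of the design, and let $K_{12}$ be their entrywise product. Put

$$Q_\theta=\theta_1K_1+\theta_2K_2+\theta_{12}K_{12},\qquad \Pi=I-\mathbf 1\mathbf 1'/N .$$

The formula following Theorem 3.1 of Barry (1986) may be written

$$W_\theta:=I-A_\theta=\Pi(I+\Pi Q_\theta\Pi)^{-1}\Pi .$$

So $0\le W_\theta\le I$, and $V$ is continuous on $[0,\infty)^3$. Inequalities between matrices refer to quadratic forms, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\mathbf f=(F(\mathbf x_i))$. The positive constants $c,C$ may change from line to line, and $N$ is taken to be large.

Three facts will be used repeatedly. First, $\mathbf z'W_\theta\mathbf z$ is the minimum of the penalised sum of squares for data $\mathbf z$. Hence

$$\|W_\theta\mathbf z\|^2\le\mathbf z'W_\theta\mathbf z\le P_\theta(G)\quad\text{if $G$ takes the values $\mathbf z$ on the design.}\tag{2.2}$$

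Second, by Jensen's inequality,

$$\mathbf u'W_\theta\mathbf u\ge(1+\mathbf u'Q_\theta\mathbf u)^{-1}\quad\text{if }\|\mathbf u\|=1,\ \mathbf u'\mathbf 1=0.\tag{2.3}$$

Third, $h(x,x)\le1/3$ and $h(x,x)-2h(x,x')+h(x',x')=|x-x'|$, so the reproducing property gives

$$|F(\mathbf x)-F(\mathbf x')|^2\le CP(F)\|\mathbf x-\mathbf x'\|.\tag{2.4}$$

**LEMMA 2.1.** *If $F$ is bounded and $V(\hat\theta)\to0$ in probability, then $R\to v$ in probability and (1.2) holds.*

**PROOF.** Since $\operatorname{tr}W_\theta\le N$, we have $\|W_\theta\mathbf y\|^2/N\le V(\theta)$. This gives the first part of (1.2), and shows that $R=\|\mathbf e-W_{\hat\theta}\mathbf y\|^2/N\to v$ in probability. For every $\theta$,

$$NR\le2\|W_\theta\mathbf f\|^2+2\|A_\theta\mathbf e\|^2\le CN+2\|\mathbf e\|^2,\tag{2.5}$$

so $R$ is uniformly integrable. □

If $W_\theta$ is close to a rank one projection $\mathbf u\mathbf u'$, then $V(\theta)$ is close to $N(\mathbf u'\mathbf y)^2$. For a fixed $\mathbf u$ this is rarely small. In both of our examples the ratio $\theta_1/\theta_2$ can be used to change $\mathbf u$.

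## 3. Data on a grid with added pairs

The following result applies in particular to a regular grid, and the added points may be a vanishing fraction of the whole.

**THEOREM 3.1.** *Let $n/\sqrt N\to\infty$ and $2n<N$. To any design of $N-2n$ distinct points one can add $2n$ further distinct points, and choose a finite $T_N$, so that the GCV estimate with search bound $T_N$ satisfies (1.2) for every $F\in H$ and $v>0$.*

**PROOF.** Fix $N$. Add interior points $\mathbf z_1,\dots,\mathbf z_n$, none of which shares a coordinate with any other point. Then add

$$\mathbf z_j^*=\mathbf z_j+(a_j,b_j),\qquad a_j=\varepsilon^{n+j},\quad b_j=\varepsilon^{2n+1-j}.$$

Let $\mathbf u_j$ have entries $\pm2^{-1/2}$ at $\mathbf z_j,\mathbf z_j^*$ and zeros elsewhere. Let $W_j$ be the matrix $W_\theta$ at

$$\theta^j=(\varepsilon^{1/2}/a_j,\ \varepsilon^{1/2}/b_j,\ 1/\varepsilon).$$

We claim that $W_j\to\mathbf u_j\mathbf u_j'$ as $\varepsilon\to0$.

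We have $\mathbf u_j'Q_{\theta^j}\mathbf u_j=O(\varepsilon^{1/2})$, so $W_j\mathbf u_j\to\mathbf u_j$ by (2.3). The orthogonal complement of $\mathbf u_j$ is spanned by the indicator vectors of the following sets.

(i) An original point, or a pair $\{\mathbf z_i,\mathbf z_i^*\}$. For small $\varepsilon$ the indicator is interpolated by a fixed smooth function. Its penalty tends to zero because all components of $\theta^j$ tend to infinity.

(ii) A point $\mathbf z_i^*$ with $i<j$. The indicator is interpolated by a tent function of $x_1$ of half-width $a_i$, with penalty $2\varepsilon^{j-i-1/2}$.

(iii) A point $\mathbf z_i^*$ with $i>j$. A tent function of $x_2$ of half-width $b_i$ serves, with penalty $2\varepsilon^{i-j-1/2}$.

The claim now follows from (2.2).

Choose $\varepsilon\le N^{-2}$ so that $\|W_j-\mathbf u_j\mathbf u_j'\|\le N^{-2}$ for all $j$, and let $T_N$ exceed every component of every $\theta^j$. Then $\operatorname{tr}W_j\ge1/2$ and

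$$V(\theta^j)^{1/2}\le2\sqrt N\,\big(|\mathbf u_j'\mathbf e|+|\mathbf u_j'\mathbf f|+N^{-2}\|\mathbf y\|\big).$$

By (2.4), $|\mathbf u_j'\mathbf f|\le C\varepsilon$. The variables $\mathbf u_j'\mathbf e$ are independent $N(0,v)$, so the least of their moduli is $O_p(1/n)$. Hence $\min_jV(\theta^j)\to0$ in probability, and Lemma 2.1 applies. □

The distances here are exponentially small in $n$. The next two sections show that such small distances are not needed.

## 4. A design made of paths

Suppose $T_N/N^2\to\infty$. For an integer $s$ put

$$k=s^7,\qquad g=k^3,\qquad q=kg,\qquad J=s^3k,\qquad \ell=q^2/s .$$

Let $s=s_N\to\infty$ so slowly that

$$32^J\le\min(N,\ T_N/N^2),\tag{4.1}$$

and put

$$M=\lfloor N/(4sJq)\rfloor,\qquad\delta=8^{-J}/N .$$

Every fixed power of $s$ is $o(2^{J/4})$, and hence $o(N)$.

Vertical lines are called *columns* and horizontal lines *rows*. A *lattice line* is one whose coordinate has the form $(2i-1)/2N$. The first two lattice columns are the *terminals*.

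A *path* $p$ of even length $n$ is a sequence of $n+1$ distinct lattice lines, alternately columns and rows, which runs from the first terminal to the second. Its points $\mathbf z_1,\dots,\mathbf z_n$ are the intersections of consecutive lines. For a function or data vector $G$ write

$$G[p]=\sum_{i=1}^n(-1)^{i-1}G(\mathbf z_i).$$

For an additive function this sum telescopes, and has the same value on all paths.

**LEMMA 4.1.** *There exist a path $p_0$ of length $4\ell$, and $J$ classes each of $M$ paths of length $4q$, no two sharing a line other than the terminals, with the following property. Displace the second point of each path in class $j$ by $\delta(2^j,2^{-j})$, and use the displaced point in $F[p]$. Then for every $F\in H$ there are numbers $m_1,\dots,m_J$ such that, with constants depending on $F$,*

(i) *$|F[p_0]|\le C$;*

(ii) *$|F[p]-m_j|\le Cg$ for $p$ in class $j$, and $|m_{j+1}-m_j|\le Cg$;*

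(iii) *if $F$ is not additive, then $\max_jm_j\ge cq$ and $\min_jm_j\le-cq$ for large $N$.*

**PROOF.** Form $p_0$ from the first $2\ell+1$ lattice columns and the first $2\ell$ lattice rows. By (2.4), $|F[p_0]|\le C\ell(\ell/N)^{1/2}$, which gives (i).

Cut $[0,1]$ into $s$ equal intervals, and each interval into $g$ equal cells. Call the $\nu$th cell of the $a$th interval $(a,\nu)$, and let $\xi_{a\nu}$ be its left endpoint. A *block of type* $(a,b,b')\in\{1,\dots,s\}^3$ is a string of $4g$ lattice lines. For $\nu=1,\dots,g$ in turn it has

- a row from cell $(b,\nu)$,
- a column from cell $(a,\nu)$,
- a row from cell $(b',\nu)$,
- a column from cell $(1,\nu)$.

Write the $s^3$ types round a circle, each $k$ times in succession, so that there are $J$ entries. A path of class $j$ consists of the first terminal followed by $k$ blocks, whose types are the entries $j,\dots,j+k-1$. Its last column is replaced by the second terminal.

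Each cell must supply at most $2JMk\le N/(2sg)$ lines of each direction. It contains at least $N/(sg)-1$, of which at most $2\ell+1$ belong to $p_0$. The lines can therefore be chosen to be distinct.

Define

$$\Delta(a,b,b')=\frac1g\sum_{\nu=1}^g\big[F(\xi_{1\nu},\xi_{b\nu})-F(\xi_{a\nu},\xi_{b\nu})+F(\xi_{a\nu},\xi_{b'\nu})-F(\xi_{1\nu},\xi_{b'\nu})\big],$$

and let $m_j$ be $g$ times the sum of $\Delta$ over the $k$ types of class $j$. Apart from the first point of each block and the last point of the path, every point is within $C/g$ of the corresponding argument of $F$ in this formula. So (2.4) gives

$$|F[p]-m_j|\le C(qg^{-1/2}+k)\le Cg .$$

Passing from $m_j$ to $m_{j+1}$ exchanges a single block. This proves (ii).

If $F$ is not additive, then $F(0,\eta)-F(\xi,\eta)+F(\xi,\eta')-F(0,\eta')\ne0$ for some $\xi,\eta,\eta'$. By continuity some type has $|\Delta|\ge c$ once $s$ is large. Exchanging $b$ and $b'$ reverses the sign of $\Delta$, and each number $q\Delta(a,b,b')$ occurs among the $m_j$. This proves (iii). □

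The paths contain $n^*=4\ell+4qJM\le2N/s$ points and use at most $n^*$ lattice lines. Given a Latin design, delete $n^*$ of its points, including all those on these lines. Replace them by the points of the paths, displaced as in the lemma. We call the result the *path design*, and the surviving Latin points *isolated*.

The path design does not depend on $F$ or $v$. Its points are distinct, and unequal values of a coordinate differ by at least $16^{-J}/N\ge N/T_N$.

## 5. Asymptotics: the wide search

**THEOREM 5.1.** *Let $T_N/N^2\to\infty$. On the path design, the GCV estimate with search bound $T_N$ satisfies (1.2) for every nonadditive $F\in H$ and every $v>0$.*

We shall read the normal equations of an additive fit as the equations of an electrical network. For unpenalised two-way layouts this correspondence is classical; see Tjur (1991). Here the path $p_0$ acts as the galvanometer of a bridge circuit. Its low resistance keeps $\operatorname{tr}W_\theta$ away from zero, while $\theta_1/\theta_2$ can be adjusted until almost no current passes through it.

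**PROOF.** Constants may depend on $F$ and $v$. Put $\Lambda=M\ell$ and

$$\theta(t)=(\Lambda/\delta)\,(2^{-t},\,2^t,\,0),\qquad1\le t\le J .$$

The components are at most $16^J\ell N^2\le T_N$, by (4.1). By Lemma 2.1 it suffices to prove that $\min_tV(\theta(t))\to0$ in probability.

Write the fit at $\theta(t)$ as $\hat\alpha(x_1)+\hat\beta(x_2)$, absorbing the constant, and let $\mathbf r$ be the residual vector. The nodes of the network are the columns and rows which contain design points. Give columns the potential $\hat\alpha$ and rows the potential $-\hat\beta$. There are two kinds of edge.

- A design point joins its row to its column. It has resistance $1$ and carries the current $r_i$ from row to column.
- A *gap* joins two consecutive columns, or two consecutive rows. Its resistance is its width multiplied by $\theta_1$ or $\theta_2$ respectively. Its current is the fall in potential divided by the resistance.

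The functions $\hat\alpha,\hat\beta$ are linear across gaps and constant beyond the extreme nodes. So the penalised sum of squares is the sum over all edges of resistance times squared current. Differentiating it with respect to a potential shows that current is conserved at each node.

The displacement in a path of class $j$ creates two *narrow* gaps, of resistances $\Lambda2^{j-t}$ and $\Lambda2^{t-j}$. All other gaps are *wide*. They have width at least $1/2N$, and hence resistance at least $\Lambda4^J/2$. Let $S(t)$ be the sum of the squared currents in the wide gaps.

(a) *The wide gaps carry little current.* We construct an additive interpolant of the data. Assign the value zero to the first terminal, and solve successively along $p_0$, which fixes the value at the second terminal. On every other path, solve inwards from both terminals as far as the displaced point. Each displaced or isolated point is alone on its row and on its column; assign its observation to the column and zero to the row.

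Each value is a signed sum of at most $8\ell$ observations. So the sum $Z$ of the squared increments of this interpolant over all gaps satisfies $EZ\le CN\ell^2$, and $Z$ does not depend on $t$. Every gap has resistance at least $\Lambda2^{-J}$, so the minimised penalised sum of squares is at most $2^JZ/\Lambda$. Therefore

$$S(t)\le2^{1-J}Z/\Lambda^2,\qquad E\sup_tNS(t)\le C2^{-J}(N/M)^2 .$$

With probability tending to one we now have

$$\sup_tNS(t)\le2^{-J/2},\qquad|y[p_0]|\le qs^{-1/4},\qquad\max_j\frac1M\sum_{p\text{ in class }j}(y[p]-m_j)^2\le Cg^2.\tag{5.1}$$

The first bound follows from Markov's inequality, since $N/M\le8sJq$. The second follows from Lemma 4.1(i), since $e[p_0]$ has variance $4vq^2/s$. For the third, use Lemma 4.1(ii) and note that the probability that the mean of $e[p]^2$ exceeds $g^2$ in some class is at most $4vqJ/g^2=4vs^{-4}$. Assume (5.1) from now on.

(b) *The current along a path.* Let $U$ be the potential of the first terminal minus that of the second. The points and narrow gaps of a path $p$ form a chain of edges between the terminals. Its total resistance is

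$$\rho_{p_0}=4\ell,\qquad\rho_p=4q+\Lambda(2^{j-t}+2^{t-j})\quad(p\text{ in class }j).$$

Measure currents along the chain towards the first terminal, so that the current at $\mathbf z_i$ is $(-1)^{i-1}r(\mathbf z_i)$. The potential differences telescope, and the sum of resistance times current along the chain equals $y[p]-U$. Thus

$$I_p=(y[p]-U)/\rho_p$$

is a weighted average of the currents in the chain.

Let $\zeta_p$ be the sum, over the interior nodes of the chain, of the absolute currents in the adjacent wide gaps. By conservation, any two currents in the chain differ by at most $\zeta_p$. Hence

$$|(-1)^{i-1}r(\mathbf z_i)-I_p|\le\zeta_p .\tag{5.2}$$

There are at most $2N$ gaps, each adjacent to two nodes. Conservation at the first terminal, together with (5.2), therefore gives

$$\Big|\sum_pI_p\Big|\le2(2NS(t))^{1/2}\le C2^{-J/4},\tag{5.3}$$

where the sum includes $p_0$.

(c) *Balancing the bridge.* Let $\sigma=\sum_{p\ne p_0}1/\rho_p$ and $\bar y=\sigma^{-1}\sum_{p\ne p_0}y[p]/\rho_p$. For $p$ in class $j$,

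$$\Lambda2^{|j-t|}\le\rho_p\le3\Lambda2^{|j-t|}.$$

So $\sigma\ge1/(6\ell)$, and class $j$ has weight at most $6\cdot2^{-|j-t|}$ in $\bar y$. By (5.1) and Lemma 4.1(ii), $|\bar y-m_{\lfloor t\rfloor}|\le Cg$. Also

$$\sum_pI_p=\sigma(\bar y-y[p_0])+(1+4\ell\sigma)I_{p_0}.$$

Dividing by $\sigma$ and using (5.3), we obtain

$$\big|\,m_{\lfloor t\rfloor}-y[p_0]+(4\ell+\sigma^{-1})I_{p_0}\big|\le Cg\qquad(1\le t\le J).\tag{5.4}$$

Both $g$ and $y[p_0]$ are $o(q)$. By Lemma 4.1(iii) and (5.4), $I_{p_0}$ takes both signs as $t$ varies. It is continuous in $t$, so we may fix $t$ with $I_{p_0}=0$. For this $t$ we have $U=y[p_0]$, and (5.4) gives $|U-m_{\lfloor t\rfloor}|\le Cg$.

(d) *The numerator of $V$.* At this value of $t$,

$$\sum_pI_p^2\le\frac{CMg^2}{\Lambda^2}\sum_j(1+|j-t|)^24^{-|j-t|}\le\frac{Cg^2}{M\ell^2}.$$

Each $\zeta_p$ has $O(\ell)$ terms, so $\sum_p\zeta_p^2\le C\ell S(t)$. By conservation at their columns, the squared residuals at the isolated points sum to at most $4S(t)$. Using (5.2) and $I_{p_0}=0$, we find

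$$N\|\mathbf r\|^2\le C\,\frac NM\,\frac{qg^2}{\ell^2}+C\ell^2NS(t)\le C\frac{sJq^2g^2}{\ell^2}+C\ell^22^{-J/2}\le\frac Cs ,$$

because $sJq^2g^2/\ell^2=s^6/k=1/s$.

(e) *The denominator of $V$.* Let $\mathbf u$ have entries $(-1)^{i-1}$ along $p_0$, entries $(-1)^i/M$ along each path of class $\lfloor t\rfloor$, and zeros elsewhere. Then $\mathbf u'\mathbf 1=0$ and $\|\mathbf u\|^2\ge4\ell$.

When $\mathbf u$ is applied to an additive function, the values at the terminals cancel. What remains is $1/M$ times a signed sum of increments across $2M$ narrow gaps. Under the covariance $Q_{\theta(t)}$ these are independent Brownian increments, with variances equal to the resistances. Hence

$$\mathbf u'Q_{\theta(t)}\mathbf u\le3\Lambda/M=3\ell ,$$

and (2.3), applied to $\mathbf u/\|\mathbf u\|$, gives $\operatorname{tr}W_{\theta(t)}\ge1/2$.

It follows that $V(\theta(t))\le4N\|\mathbf r\|^2\le C/s\to0$. □

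**NOTES.** 1. The conclusion holds on the same design for any larger search bound, and for any rule whose score is within $o(1)$ of the minimum. By continuity, it makes no difference if the parameters are required to be positive.

2. With probability tending to one, the smallest of the selected $c_1,c_2,c_{12}$ is below $(\log N)^{13}/N^2$. Otherwise the proof of Theorem 6.1 would show the loss to be small. Barry's conditions ask that all three tend to infinity.

3. For $T_N=N^2\log N$, unequal coordinates differ by at least $1/(N\log N)$. If the Latin designs are asymptotically uniform on the square, so are the path designs.

4. The convergence obtained is very slow. We make no claim about the frequency of failure at moderate $N$, and the path designs are neither product grids nor independent samples.

## 6. Asymptotics: the restricted search

Write $L=\log N$ and $d_N=N^{1/3}L^{2/3}$, and fix $\kappa\ge2$. In this section constants depend only on $v$, $\kappa$ and an upper bound for $P(F)$. In particular they do not depend on the design. Adding a constant to $F$ changes neither $V$ nor $R$, so by (2.4) we may assume $|F|\le C$.

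**THEOREM 6.1.** *Let $F\in H$ and $1\le T\le N^2/L^{13}$. On every design, the GCV estimate with search bound $T$ satisfies*

$$ER(\hat F,F)\le CN^{-2/3}(\log N)^{2/3}.$$

Write the eigenvalues of $W_\theta$ as $w_i=1/(1+\lambda_i)$. Here $\lambda_1=\infty$ corresponds to the constant vector, and the other $\lambda_i$ are the eigenvalues of $\Pi Q_\theta\Pi$ on $\mathbf 1^\perp$. Define

$$n_\theta(\tau)=\#\{i:\lambda_i>\tau\},\qquad\bar w=\operatorname{tr}W_\theta/N,\qquad B_\theta=W_\theta/\bar w .$$

Then $\operatorname{tr}B_\theta=N$ and $NV(\theta)=\|B_\theta\mathbf y\|^2$.

**LEMMA 6.2.** *If $\theta\in[0,T]^3$ and $NT\ge1$, then $\operatorname{tr}A_\theta\le C(NT)^{1/2}\log(2NT)$.*

**PROOF.** By (2.1), $\Pi Q_\theta\Pi$ is a sum of matrices $\boldsymbol\phi\boldsymbol\phi'$. We have $\|\boldsymbol\phi\|^2\le NT/i^2$ for the $i$th term of a main effect, and $\|\boldsymbol\phi\|^2\le NT/(ij)^2$ for the $(i,j)$th term of the interaction. Therefore

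$$\operatorname{tr}A_\theta-1=\sum\boldsymbol\phi'(I+\Pi Q_\theta\Pi)^{-1}\boldsymbol\phi\le\sum\min(1,\|\boldsymbol\phi\|^2)\le3\sum_{i,j\ge1}\min\Big(1,\frac{NT}{i^2j^2}\Big).$$

The sum over $j$ is at most $C\min\{(NT)^{1/2}/i,\ NT/i^2\}$. Summing over $i$ gives the result. □

The next lemma shows that no design makes the eigenvalues too nearly equal, which is the danger identified by Li (1986). Its proof is given at the end of the section.

**LEMMA 6.3.** *If $\theta\in[0,N^\kappa]^3$ and $1/N\le\tau\le\tau'$, then*

$$n_\theta(\tau)\le CL^4(\tau'/\tau)\,n_\theta(\tau').$$

Put $\theta^*=(1,1,1)/d_N$ and

$$\Gamma=\{\theta\in[0,N^\kappa]^3:\ \|B_\theta\|\le N/L^{10}\}.$$

**LEMMA 6.4.** *Outside an event of probability at most $N^{-2}$, we have $\|\mathbf e\|^2\le2vN$ and $V(\theta^*)\le C$, and every $\theta\in\Gamma$ with $V(\theta)\le V(\theta^*)$ satisfies $R(\hat F_\theta,F)\le Cd_N/N$.*

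**PROOF.** We use Lemma 1 of Laurent and Massart (2000). If $\boldsymbol\xi$ is standard normal, $G\ge0$ and $x>0$, then each of the inequalities

$$-2(x\operatorname{tr}G^2)^{1/2}\le\boldsymbol\xi'G\boldsymbol\xi-\operatorname{tr}G\le2(x\operatorname{tr}G^2)^{1/2}+2x\|G\|\tag{6.1}$$

fails with probability at most $e^{-x}$. An indefinite matrix is handled through its positive and negative parts. In particular we may assume $\|\mathbf e\|^2\le vN+C(NL)^{1/2}$.

On $[0,N^\kappa]^3$ we have $\|W_\theta-W_{\theta'}\|\le N\|\theta-\theta'\|$ and $\bar w\ge cN^{-\kappa-1}$. So $NV(\theta)$ and $A_\theta\mathbf y$ are Lipschitz in $\theta$, with constant at most $N^C$. It therefore suffices to treat the points $\theta$ of a fixed net in $\Gamma$, of size at most $N^C$, which satisfy

$$NV(\theta)\le NV(\theta^*)+1.\tag{6.2}$$

Take $x$ in (6.1) to be a large multiple of $L$. Then the probabilistic bounds below hold simultaneously on the net and at $\theta^*$, outside an event of probability at most $N^{-2}$. We drop the subscript $\theta$.

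(a) *The case $\bar w\ge1/2$.* Here $\|B\|\le2$. Put

$$D=\operatorname{tr}(B-I)^2=\operatorname{tr}(B^2-I),\qquad X=\|B\mathbf f\|^2+vD .$$

In the expansion

$$NV-\|\mathbf e\|^2=\|B\mathbf f\|^2+2\mathbf f'B^2\mathbf e+\mathbf e'(B^2-I)\mathbf e ,$$

the linear term is normal with variance at most $16v\|B\mathbf f\|^2$, and $\operatorname{tr}(B^2-I)^2\le9D$. Hence

$$\big|NV-\|\mathbf e\|^2-X\big|\le X/2+CL,\qquad\|A\mathbf e\|^2\le2v\operatorname{tr}A^2+CL .\tag{6.3}$$

We also have the identity

$$\operatorname{tr}A^2=(\operatorname{tr}A)^2/N+\bar w^2D .\tag{6.4}$$

At $\theta^*$, Lemma 6.2 gives $\operatorname{tr}A\le Cd_N$, so that $\bar w\ge1/2$ and $D\le Cd_N$. By (2.2), $\|B\mathbf f\|^2\le4d_NP(F)$. Thus

$$NV(\theta^*)\le\|\mathbf e\|^2+Cd_N .\tag{6.5}$$

Now let $\theta$ satisfy (6.2), with $\bar w\ge1/2$. By (6.3) and (6.5), $X\le Cd_N$. Each $\lambda_i>3$ gives an eigenvalue of $B$ below $1/2$, so $n(3)\le4D$. By Lemma 6.3,

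$$\operatorname{tr}A\le\sum_i\min(1,\lambda_i)=\int_0^1n(\tau)\,d\tau\le1+CL^5n(3)\le CL^5d_N .$$

Since $L^{10}d_N^2/N\to0$, (6.4) gives $\operatorname{tr}A^2\le Cd_N$. Also $\|W\mathbf f\|^2\le X$. So (2.5) and (6.3) give $NR\le Cd_N$.

(b) *The case $\bar w<1/2$.* We show that (6.2) fails. At least $N/3$ of the $w_i$ are below $3\bar w/2$, and these have $\lambda_i>1/(6\bar w)$. By Lemma 6.3, $n(2/\bar w)\ge cN/L^4$. So at least $cN/L^4$ of the eigenvalues $b_i$ of $B$ are below $1/2$.

Put $b_i^*=\min(b_i^2,2b_i)$. Then $b_i^*\ge2b_i-1$ for all $i$, with an excess of at least $1/4$ when $b_i\le1/2$. Since $\sum b_i=N$ and $\theta\in\Gamma$,

$$\sum b_i^*\ge N+cN/L^4,\qquad\sum b_i^{*2}\le4N\|B\|\le4N^2/L^{10}.$$

A noncentral chi-squared variable is stochastically larger than a central one. So $NV(\theta)$ is stochastically larger than $v\sum b_i^*\xi_i^2$, and the lower bound in (6.1) gives

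$$NV(\theta)\ge v\big(N+cN/L^4-CN/L^{9/2}\big).$$

By (6.5), $NV(\theta^*)\le vN+C(NL)^{1/2}$. This contradicts (6.2) for large $N$. □

**PROOF OF THEOREM 6.1.** Take $\kappa=2$ and $\tau=N/(4L^{10})$. For $\theta\in[0,T]^3$ we have $\theta/\tau\in[0,4N/L^3]^3$, so Lemma 6.2 gives

$$n_\theta(\tau)\le2\operatorname{tr}A_{\theta/\tau}\le CN/L^{1/2}\le N/2 .$$

Hence $\bar w\ge1/(2+2\tau)\ge L^{10}/N$, and $[0,T]^3\subset\Gamma$. The cube contains $\theta^*$, so Lemma 6.4 applies to $\hat\theta$. By (2.5) and the Cauchy–Schwarz inequality, the exceptional event contributes $O(1/N)$ to $ER$. □

**PROOF OF LEMMA 6.3.** We compare counts of eigenvalues with counts of dyadic boxes, an idea going back to Birman and Solomyak (1967). For a matrix $K$, let $n(K;\sigma)$ be the number of its eigenvalues exceeding $\sigma$. We shall show that, for $K=K_1,K_2,K_{12}$,

$$n(K;\sigma)\le CL^4(\sigma'/\sigma)\,[1+n(K;\sigma')],\qquad N^{-\kappa-2}\le\sigma\le\sigma'.\tag{6.6}$$

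This suffices. Indeed, by Weyl's inequalities,

$$n(Q_\theta;\tau)\le\sum_Sn(\theta_SK_S;\tau/3),\qquad n(\theta_SK_S;\tau')\le n(Q_\theta;\tau'),$$

where $S$ runs over $1,2,12$. By interlacing, $n(Q_\theta;\cdot)\le n_\theta\le1+n(Q_\theta;\cdot)$, and $n_\theta\ge1$ always.

We prove (6.6) for $K=K_{12}$. For $K_1$ and $K_2$ the argument is the same, with intervals in place of rectangles.

A *box* $\Omega$ is a product of two dyadic intervals of length at most $1/2$. The intervals are half-open except at $1$, so the boxes of a given shape partition the square. The *weight* of a box is its area times the number of design points in it. Let $m(\sigma)$ be the largest number of boxes of a single shape with weight exceeding $\sigma$.

(i) *If $\sigma\ge N^{-\kappa-3}$, then $n(K;CL^2\sigma)\le CL^2m(\sigma)$.*

The description of $h$ as a covariance shows that $h\le2(1+\min)$ as kernels. The Lévy–Ciesielski expansion is

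$$\min(x,x')=xx'+\tfrac14\sum_I|I|\,t_I(x)t_I(x'),$$

where $t_I$ is the tent of height one on the dyadic interval $I$. Split each of the functions $1$, $x$ and $t_{[0,1]}$ into its restrictions to the two halves of $[0,1]$. This gives, as kernels,

$$h\le C\sum_{|I|\le1/2}|I|\sum_{a=1}^4g_{Ia}\otimes g_{Ia},\qquad|g_{Ia}|\le1_I .$$

By the Schur product theorem, $K\le C\sum_\Omega K_\Omega$. Here $K_\Omega\ge0$ is supported on the design points in $\Omega$, has rank at most $16$, and has trace at most $16$ times the weight of $\Omega$.

Boxes of one shape are disjoint, so the norm of a sum over such boxes is at most $16$ times the largest weight. The shapes of area below $N^{-\kappa-5}$ together contribute norm at most $CLN^{-\kappa-4}\le\sigma$. There are $O(L^2)$ other shapes. Among these, the boxes of weight at most $\sigma$ contribute norm at most $CL^2\sigma$, and the rest contribute rank at most $CL^2m(\sigma)$. This proves (i).

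(ii) *For integers $j\ge0$, $m(\sigma)\le2^j[4+m(2^j\sigma)]$.*

A shape of area greater than $2^{-j}/4$ has fewer than $4\cdot2^j$ boxes. For any other shape, the boxes can be grouped $2^j$ at a time into boxes of one coarser shape. A group containing a box of weight above $\sigma$ has weight above $2^j\sigma$.

(iii) *$m(C\sigma)\le9\,n(K;\sigma)$.*

For an interval $I$, take the trapezoid which equals one on $I$ and falls to zero across the neighbouring intervals of the same length. Subtract a bounded multiple of the tent on one neighbour, so that the result $\psi_I$ has integral zero. For $\Omega=I\times I'$, the function $\psi_\Omega=\psi_I\otimes\psi_{I'}$ equals one on $\Omega$. It lies in the space with kernel $h\otimes h$, and its squared norm there is at most $C/\operatorname{area}(\Omega)$.

From any family of boxes of one shape we can select at least a ninth whose indices agree modulo $3$ in both directions. Their functions $\psi_\Omega$ are nonzero on disjoint sets. They are therefore orthogonal both in that space and on the design. If the weights exceed $C\sigma$, every nonzero $\psi$ in their span satisfies $\sum_i\psi(\mathbf x_i)^2>\sigma\|\psi\|^2$. This quadratic form has the same nonzero eigenvalues as $K$, and (iii) follows.

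Finally, apply (i) at $\sigma/(CL^2)$, then (ii) with $2^j$ a suitable multiple of $L^2\sigma'/\sigma$, and then (iii) at $\sigma'$. This gives (6.6). □

**NOTE.** The rate in Theorem 6.1 is the minimax rate on a regular grid; compare Lin (2000). On the $m\times m$ grid of midpoints, the functions $2\cos(\pi ix_1)\cos(\pi jx_2)$, $1\le i,j<m$, are orthonormal for the average over the design. Those with $ij\le(N/L)^{1/3}$ number at least $cd_N$. Give them coefficients $\pm c'N^{-1/2}$ with independent random signs. Then $P(F)\le1$ if $c'$ is small, and each coefficient has Bayes risk at least $c/N$. So every estimate has $\sup_{P(F)\le1}ER\ge cd_N/N$.

## 7. A single smoothing parameter

Barry regarded the use of separate parameters as an advantage over thin plate splines, which have one. The next result shows that it is also the source of the inconsistency in Theorem 5.1.

**THEOREM 7.1.** *Let $F\in H$ and $1\le T_N\le N^\kappa$, and let $\hat\theta$ minimise $V$ over $\{(t,t,t):0\le t\le T_N\}$. Then on every design*

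$$ER(\hat F_{\hat\theta},F)\le CN^{-1/2}(\log N)^{10}.$$

*If also $T_N/N^2\to\infty$, there are designs on which $ER\ge cN^{-1/2}$ for large $N$.*

**PROOF.** On this ray the eigenvectors of $B_\theta$ do not depend on $t$, and one unit vector $\mathbf u$ belongs to the largest eigenvalue for every $t$. Work outside the exceptional event of Lemma 6.4, which contributes $O(1/N)$. If $\hat\theta\in\Gamma$, then $R\le Cd_N/N$. Otherwise $R\le C$, and

$$N^2L^{-20}(\mathbf u'\mathbf y)^2\le NV(\hat\theta)\le NV(\theta^*)\le CN .$$

Since $\mathbf u'\mathbf y$ is normal with variance $v$, this has probability at most $CN^{-1/2}L^{10}$. The upper bound follows.

For the lower bound, take a Latin design of $N-1$ points and repeat one of them. Let $\mathbf u$ be the unit contrast between the two repeated observations, so that $W_\theta\mathbf u=\mathbf u$. Any $\mathbf z\perp\mathbf u$ has a piecewise linear interpolant in $x_1$, whose penalty at $t=T_N$ is at most $4N\|\mathbf z\|^2/T_N$. By (2.2), the norm of $W_\theta$ on $\mathbf u^\perp$ is then at most $4N/T_N$. Hence

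$$V(\hat\theta)\le N(\mathbf u'\mathbf e)^2+16N^3\|\mathbf y\|^2/T_N^2 .$$

With probability at least $cN^{-1/2}$ we have both $N(\mathbf u'\mathbf e)^2\le v/8$ and $vN/2\le\|\mathbf e\|^2\le2vN$. For large $N$ the mean squared residual is then at most $V(\hat\theta)\le v/4$, and so $R\ge(2^{-1/2}-2^{-1})^2v$. □

## 8. Cubic splines

The example of Section 3 does not rely on the roughness of Brownian paths. The tensor product cubic spline on the square [Gu (2013)] fits

$$G=\mu_0+\mu_1x_1+\mu_2x_2+\mu_{12}x_1x_2+G_1(x_1)+G_2(x_2)+G_{12}(x_1,x_2).$$

The four coefficients are unpenalised. The smooth main effects $G_1,G_2$ have parameters $\theta_1,\theta_2$. The term $G_{12}$ is a sum of three interaction components, each with its own parameter. The penalty on a component is its squared norm divided by its parameter, and each of these norms dominates a multiple of the $C^1$ norm.

**THEOREM 8.1.** *Suppose the original design contains the four vertices of a rectangle with sides parallel to the axes. Then Theorem 3.1 holds for the tensor product cubic spline, with GCV minimised over $[0,T_N]^5$, for every $F\in H$ and $v>0$.*

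**PROOF.** Use the points of Section 3. For the $j$th pair take $\theta_1=\varepsilon/a_j^2$ and $\theta_2=\varepsilon/b_j^2$, and set the other three parameters equal to $1/\varepsilon$. Both (2.2) and Lemma 2.1 remain valid. So it is enough to show again that $W_j\to\mathbf u_j\mathbf u_j'$ as $\varepsilon\to0$, with $N$ fixed.

The vectors of kind (i) are treated as before. For kind (ii), replace the tent by $\chi(x_1-z_{i1})/a_i$. Here $z_{i1}$ is the first coordinate of $\mathbf z_i$, and $\chi$ is a fixed smooth function of small support with $\chi(x)=x$ near zero. The penalty is $O(\varepsilon^{2(j-i)-1})$. Kind (iii) is symmetric. Hence $W_j\to0$ on $\mathbf u_j^\perp$.

Now let $G$ be the fit to the data $\mathbf u_j$. Its penalty is at most one, and its values on the design are at most one in modulus. So the $C^1$ norms of $G_1$, $G_2$ and $G_{12}$ are $O(\theta_1^{1/2})$, $O(\theta_2^{1/2})$ and $O(\varepsilon^{-1/2})$ respectively.

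The double difference of $G$ over the rectangle gives $\mu_{12}=O(\varepsilon^{-1/2})$. Since $\theta_1,\theta_2\ge1/\varepsilon$, differences along its sides then give $\mu_1=O(\theta_1^{1/2})$ and $\mu_2=O(\theta_2^{1/2})$. Consequently

$$|G(\mathbf z_j^*)-G(\mathbf z_j)|=O(\theta_1^{1/2}a_j+\theta_2^{1/2}b_j)=O(\varepsilon^{1/2}).$$

Thus $\mathbf u_j'(I-W_j)\mathbf u_j\to0$, and so $W_j\mathbf u_j\to\mathbf u_j$. □

We have not determined the threshold for the search bound in the cubic case. The network of Section 5 depends on the independence of Brownian increments.
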